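# On the Impossibility of a Finite Characterization of the Turnpike Property in Multisector Models of Intertemporal Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one capital good, the turnpike property is equivalent to a uniqueness condition on a two-period problem. We show that with two or more capital goods, at any discount factor, it is equivalent to no *finite test*: no first-order condition on the utility, value and policy functions built from algebraic, exponential and restricted analytic operations. We also locate the exact boundary of this impossibility. Smooth, strongly concave models with unrestricted transitions are grouped by their matrix of intertemporal cross partials, which is assumed to be analytic, invertible, and to vary by less than its smallest singular value. In each group, either the two-period test is exact or no finite test is, and explicit conditions on the matrix decide which. Finally, we construct a single three-good economy, definable by the same operations, which gains and loses the turnpike property infinitely often as the discount factor rises.

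*Journal of Economic Literature* Classification Numbers: C61, C62, D90, O41.

Key Words: turnpike property, multisector growth, bifurcation, o-minimality.

## 1 Introduction

This paper asks when the turnpike property (convergence of all optimal paths to one stationary stock) can be characterized in finite terms in a model with several capital goods. We study the problem

$$\text{Maximize } \sum_{t=0}^{\infty}\delta^t u(x(t),x(t+1))\quad\text{subject to } x(t)\in X \text{ for } t\ge 0,\quad x(0)=x, \tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex, $u$ is smooth and strongly concave, and $0<\delta<1$.

The classical results of Cass and Shell (1976), Araujo and Scheinkman (1977) and Brock and Scheinkman (1978) give *sufficient* conditions for the turnpike property. For $n=1$, Mitra (2002) obtained a *necessary and sufficient* one: an equation derived from a two-period problem must have a unique root. His condition can be checked without solving (1.1), and it locates the discount factors at which stability is lost. One would like a counterpart for $n\ge2$, even if it required longer horizons, higher derivatives, or knowledge of the policy function.

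We prove that there is none. Call a condition a *finite test* if it can be written with finitely many equations, inequalities and quantifiers over real numbers, using the utility, value and policy functions and a standard stock of operations. (Section 2.4 gives the definition.) Mitra's condition is a finite test, and so are the versions of the classical conditions that he examines. For every $n\ge 2$ and every $\delta$, we construct a three-parameter family of models in which *each finite test gives the wrong answer on an open set of parameters*. Every model in the family has a unique stationary optimal stock, and that stock is locally stable.

One might hope to escape this by restricting the way in which present and future stocks interact. Our main results determine when this succeeds. Fix an analytic matrix of cross partials, $M(x,y)=(\partial^2u/\partial y_i\partial x_j)$, and leave the state space and the separable part $a(x)+b(y)$ of the utility function free. Suppose that $M$ is invertible and varies by less than its smallest singular value. Then a finite characterization exists *if and only if* one of the following holds:

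1. $n=1$;
2. $n=2$ and $\det M<0$;
3. $M(x,x)$ is symmetric and positive definite for all $x$;
4. $M(x,y)=M(y,x)^{T}$ for all $x,y$.

In these exceptional cases the two-period test is already exact. Thus, *if any finite test works, Mitra's does*. With three or more goods, a single point at which $M(x,x)$ is invertible and not symmetric rules out every finite test.

The construction occupies Sections 4 and 5. We first show that, outside the exceptional cases, the first-order conditions allow motion around a closed curve with a continuum of rotation numbers. We then make this motion optimal, and open a small gap through which paths leave the curve for the stationary stock. Whether all paths find an arbitrarily small gap depends on whether the rotation number is irrational, and no finite test can detect that. The impossibility theorem follows in Section 6. Section 7 treats the exceptional cases and completes the classification.

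Section 8 concerns bifurcation in the discount factor. Mitra and Nishimura (2001) give a condition under which stability, once lost, does not return as $\delta$ falls. Even without such a condition, a one-good economy with a definable utility function switches only finitely often. We give a definable three-good economy which switches infinitely often.

Impossibility theorems for stability criteria go back to Arnold (1970) and Il'yashenko (1976), who treat degenerate equilibria of differential equations. The strategy of exhibiting a family whose stable members form infinitely many components is used by Kozyakin (1990). Algorithmic undecidability, a different notion from ours, is known for piecewise affine maps (Blondel et al., 2001), polynomial vector fields (Korda, 2026) and model predictive control (Löfberg, 2026). None of these results concerns (1.1). Examples can be carried into optimal growth by the theorem of Boldrin and Montrucchio (1986), whose way of building a utility function around a chosen value function we use. That theorem, however, selects the cross partials and a small discount factor to suit the desired policy. Here both are given in advance.

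## 2 Preliminaries

### 2.1 Dynamical Systems

Let $h$ be a continuous map of a compact metric space into itself. A *cycle* is a periodic orbit of period at least two. A fixed point is *locally stable* if it is Lyapunov stable and attracts a neighborhood. A point is *wandering* if it has a neighborhood disjoint from all of its forward images. Such a point is not a limit point of any trajectory.

If $L$ is continuous and $L\circ h\ge L$, then $L(h(z))=L(z)$ at every limit point $z$ of a trajectory. We also use three published results.

**Proposition 1 (Coppel, 1955)** *If a continuous self-map of a compact interval has no period-two cycle, every trajectory converges.*

**Proposition 2 (Bonino, 2004)** *If an orientation-reversing homeomorphism of the sphere $S^2$ has no period-two cycle, every point which is not fixed is wandering.*

**Proposition 3 (Brown, 1960)** *If $H:S^2\to S^2$ is a uniform limit of homeomorphisms, the inverse limit $\{(z_0,z_1,\dots):H(z_{i+1})=z_i\text{ for all }i\}$ is homeomorphic to $S^2$.*

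### 2.2 The Model

A *model* is a triple $(X,u,\delta)$ satisfying:

(A.1) $X\subset\mathbb R^n$ is compact and convex, with non-empty interior.

(A.2) $u$ is $C^\infty$ on a neighborhood of $X\times X$, and its Hessian is negative definite on $X\times X$.

(A.3) $0<\delta<1$.

Every transition in $X\times X$ is feasible. This is more special than the technology of Mitra (2002). It costs nothing in the negative results, but it is a restriction in the positive results of Section 7.

The value function $V$ of (1.1) is concave and continuous. The policy function $h(x)$ is the unique maximizer of $u(x,y)+\delta V(y)$ over $y\in X$, and is continuous. We write $u_1,u_2$ for the gradients in the two arguments.

Monotonicity of $u$ plays no role at a given $\delta$. Adding $p\cdot x-\delta p\cdot y$ to $u$ leaves $h$ unchanged, and for large $p\gg0$ makes $u$ increasing in $x$ and decreasing in $y$.

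**Condition TP:** All optimal paths converge to the same point of $X$.

### 2.3 Interactions

An *interaction* is a real-analytic function $c$ on $Y\times Y$, where $Y\subset\mathbb R^n$ is non-empty, open and convex. Let $M(x,y)$ be the Jacobian of $c_2(x,y)$ with respect to $x$. Thus $M=B$ when $c(x,y)=y\cdot Bx$.

A model *has interaction $c$* if $X\subset Y$ and

$$u(x,y)=c(x,y)+a(x)+b(y)\quad\text{on } X\times X$$

for some functions $a,b$. We call $c$ *reciprocal* if $M(x,y)=M(y,x)^T$ on $Y\times Y$.

### 2.4 Finite Tests

A subset of $\mathbb R^k$ is *definable* if it is described by a finite formula made up of:

- real constants, $+$, $\times$, $=$, $<$ and the exponential function;
- restrictions to compact boxes of functions analytic near those boxes;
- logical connectives, and quantifiers over real numbers.

A function is definable if its graph is. These are the sets and functions of the structure $\mathbb R_{an,\exp}$. Closures and interiors of definable sets are definable. We use the following facts (van den Dries, Macintyre and Marker, 1994; van den Dries, 1998).

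**Proposition 4** *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^k$ with empty interior is nowhere dense.*

A *finite test* is a statement of the same kind which may also contain symbols for $X,u,\delta,V$ and $h$. It can refer to derivatives of any fixed order, to eigenvalues, to optimization problems with any fixed horizon, and to cycles of any fixed period. It can impose an inequality on all of $X\times X$, or only along the graph of $h$. It cannot quantify over the integers.

A family $(X,u_\lambda,\delta)$, with $\lambda$ in a box $\Lambda$, is a *definable family* if $u_\lambda,V_\lambda,h_\lambda$ are definable jointly in $\lambda$ and their arguments. In such a family, the parameters which pass a given finite test form a definable set.

## 3 The Two-Period Test

Following Mitra and Nishimura (2001), let $g(x)$ maximize $u(x,y)+\delta u(y,x)$ over $y\in X$. The uniqueness condition of Mitra (2002), written so as to allow corner solutions, is the following finite test.

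**Condition U:** Exactly one $x\in X$ satisfies $g(g(x))=x$.

His argument linking $g$ to $h$ works in any dimension.

**Lemma 1** *Condition U holds if and only if $h$ has exactly one fixed point and no period-two cycle. In particular, Condition TP implies Condition U.*

**Proof.** Consider the path $(x(t))=(x,y,x,y,\dots)$. If it is optimal, varying one term at a time gives $y=g(x)$ and $x=g(y)$.

Conversely, suppose these equalities hold. By concavity and boundedness of the gradient, the gain from switching to another path $(x'(t))$ from $x$ is at most

$$\sum_{t\ge1}\delta^{t-1}\,[u_2(x(t-1),x(t))+\delta u_1(x(t),x(t+1))]\cdot(x'(t)-x(t)).$$

Each term is non-positive by the first-order condition for $g$, so the path is optimal.

Thus $g^2$ and $h^2$ have the same fixed points. Since $h$ has a fixed point by Brouwer's theorem, the lemma follows. ■

## 4 Rotation on Closed Curves

Throughout Sections 4 and 5 the interaction satisfies:

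**Condition N:** We have $n\ge2$, and $c$ is not reciprocal. For some $\bar x\in Y$, the matrix $B=M(\bar x,\bar x)$ is invertible and is not symmetric positive definite. If $n=2$, then $\det B>0$.

### 4.1 A Normal Form

A change of coordinates $x=Tx'$, $y=Ty'$ replaces $B$ by $T^TBT$. Let $R_\theta$ be the rotation of the plane by $\theta$.

**Lemma 2** *In suitable linear coordinates, $B=QA$, where $Q$ is symmetric positive definite and one of the following holds.*

*Case I: $A=R_\theta\oplus A'$, with $0<\theta<2\pi$ and $\|A'\|<1$. (The block $A'$ is absent if $n=2$.)*

*Case II: $n\ge3$, $Q=I$ and $A=\mathrm{diag}(1,1,-1,1,\dots,1)$.*

**Proof.** Suppose first that there is a plane $W$ on which the form $y\cdot Bx$ has a matrix $B_W$ with positive determinant which is not symmetric positive definite. The polar decomposition gives $B_W=Q_WR_\theta$, with $0<\theta<2\pi$.

The space $\{y:y\cdot Bw=0\text{ for all }w\in W\}$ is a complement of $W$. In coordinates adapted to this splitting, $B$ is block upper triangular, with diagonal blocks $B_W$ and $B''$. Take $Q=Q_W\oplus NI$ with $N$ large. Then $Q^{-1}B$ is block triangular, and its diagonal blocks $R_\theta$ and $B''/N$ have disjoint spectra. So it is similar to their direct sum. Since $T^TQAT=(T^TQT)(T^{-1}AT)$, we obtain Case I.

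If $n=2$, we may take $W=\mathbb R^2$. Let $n\ge3$, and suppose that $B$ is not symmetric. If $B+B^T$ is definite on some plane, it is definite on a nearby plane on which $B-B^T$ does not vanish, and that plane will do. Otherwise $B+B^T$ has at most one eigenvalue of each sign, so $(B+B^T)v=0$ for some $v\ne0$. Put $w=Bv\neq 0$. Then $v\cdot Bv=0$ and $w\cdot Bv=-v\cdot Bw=|w|^2$, so the span of $v$ and $w$ will do.

Finally, let $B$ be symmetric. If it has two negative eigenvalues, take a plane on which it is negative definite. Otherwise it has exactly one, and Case II holds. ■

In Case I, put $m=1$ and

$$\gamma_0(t)=(\cos t,\sin t,0,\dots,0).$$

In Case II, put $m=2$, $\theta=0$ and

$$\gamma_j(t)=2^{-1/2}(\cos t,\sin t,(-1)^j,0,\dots,0).$$

The index $j$ is read modulo $m$, and $t$ modulo $2\pi$. Let $\Gamma$ be the union of these $m$ circles. It lies on the unit sphere, and

$$A\gamma_j(t)=\gamma_{j+1}(t+\theta).\tag{4.1}$$

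Note that $A$ has no fixed point on $\Gamma$.

We now magnify a neighborhood of $\bar x$, replacing $c$ by

$$\tau^{-2}\,[c(\bar x+\tau x,\bar x+\tau y)-c(\bar x+\tau x,\bar x)-c(\bar x,\bar x+\tau y)+c(\bar x,\bar x)].$$

A model with this interaction gives one with the original interaction, by an affine change of the state and a rescaling of utility. The new $c$ is analytic, is not reciprocal, and satisfies $c_2(0,0)=0$. As $\tau\to0$, it converges with all derivatives, on compact sets, to

$$c^0(x,y)=y\cdot Bx.$$

### 4.2 The Rotation Number is Not Constant

For an interior policy, the first-order condition equates $c_2(x,y)$, at $y=h(x)$, to the gradient of a function of $y$. Its integral around a closed invariant curve must therefore vanish. This restricts the speed at which optimal paths can move around the curve.

For an $m$-tuple $\xi=(\xi_j)$ of smooth loops near $\gamma=(\gamma_j)$, define

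$$I_j(\xi,\omega)=\int_0^{2\pi}c_2(\xi_j(t),\xi_{j+1}(t+\omega))\cdot\xi_{j+1}'(t+\omega)\,dt.$$

Shifting the variable of integration shows that $\partial I_j/\partial\omega=-a_j$, where

$$a_j=\int_0^{2\pi}\xi_{j+1}'(t+\omega)\cdot M(\xi_j(t),\xi_{j+1}(t+\omega))\,\xi_j'(t)\,dt.$$

At $(c,\xi,\omega)=(c^0,\gamma,\theta)$, equation (4.1) gives

$$I_j=\int Q\gamma_{j+1}\cdot\gamma_{j+1}'=0,\qquad a_j=\int\gamma_{j+1}'\cdot Q\gamma_{j+1}'>0.$$

So, for $\tau$ small and $\xi$ near $\gamma$, the equation $I_j=0$ has a unique root $\omega_j(\xi)$ near $\theta$. This root is continuous in $\xi$, is smooth along finite-dimensional smooth families, and tends to $\theta$ as $(c,\xi)\to(c^0,\gamma)$. Put $\Theta(\xi)=\sum_j\omega_j(\xi)$.

**Lemma 3** *For small $\tau$, the function $\Theta$ is not constant on any $C^\infty$ neighborhood of $\gamma$.*

**Proof.** Suppose it is constant on a neighborhood. We may assume that $M$ is invertible at all points concerned, and that the loops have non-zero velocity.

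For two loops $x(t),y(t)$, integration by parts shows that the first variation of $\int c_2(x,y)\cdot y'\,dt$ in the direction $(\hat x,\hat y)$ is

$$\int[\hat x\cdot M(x,y)^Ty'-\hat y\cdot M(x,y)x']\,dt.\tag{4.2}$$

The variation of $\omega_j$ is that of $I_j$ divided by $a_j$. Setting to zero the variation of $\Theta$ with respect to $\xi_0$, we get, for every $t$ and every $\xi$ in the neighborhood,

$$M(x,x^+)^Tv^+=b\,M(x^-,x)\,v^-,\qquad b=a_0/a_{-1}>0.\tag{4.3}$$

Here $x=\xi_0(t)$, $x^+=\xi_1(t+\omega_0)$ and $x^-=\xi_{-1}(t-\omega_{-1})$, and $v^\pm$ are the velocities at $x^\pm$.

We claim that the positions and velocities at finitely many marked points of the loops can be given arbitrary small changes *without changing any $\omega_j$*. First make the changes with bump functions. If $m=1$, then $\omega_0=\Theta$ is unchanged. If $m=2$, restore the equation $I_0=0$, at the old value of $\omega_0$, by a further small change of $\xi_0$ on an arc free of marked points. This is possible by (4.2) and the implicit function theorem, because $M^T\xi_1'\ne0$. Then $\omega_1=\Theta-\omega_0$ is unchanged too, which proves the claim.

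Mark the points which appear in (4.3) at $t=0$ and at one other value $t=t_1$, chosen so that the two groups are disjoint. Keep the data of the second group fixed. Then (4.3) at $t_1$ shows that $b$ stays fixed.

In the first group, the point $x$ is distinct from $x^\pm$, because $A$ has no fixed point on $\Gamma$. If $x^+$ and $x^-$ were distinct points of the loops, we could change $v^+$ alone, contradicting (4.3). So they are the same point, and (4.3) reads

$$M(x,y)^Tv=b\,M(y,x)v$$

for all $(x,y,v)$ in an open set.

By analyticity, $M(x,y)^T=bM(y,x)$ everywhere. Applying this identity twice gives $b^2=1$, so $b=1$. Hence $c$ is reciprocal, contrary to Condition N. ■

Trigonometric polynomials are dense among smooth loops. We can therefore choose a tuple $\xi$ of them, as close to $\gamma$ as we wish, with $\Theta(\xi)\ne\Theta(\gamma)$. For $s\in[0,1]$, put

$$\xi^s=\gamma+s(\xi-\gamma),\qquad \rho(s)=\Theta(\xi^s)/2\pi,\qquad f_s(\gamma_j(t))=\gamma_{j+1}(t+\omega_j(\xi^s)).$$

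The angles $\omega_j(\xi^s)$ are analytic in $s$, and $\rho$ is not constant. The map $f_s^m$ rotates each circle of $\Gamma$ by $2\pi\rho(s)$. So the forward orbits of $f_s$ are all finite if $\rho(s)$ is rational, and all dense in $\Gamma$ otherwise.

## 5 A Family of Models with a Given Interaction

Fix $\delta\in(0,1)$. Let $X$ be the closed ball of radius $2$ about the origin. Put $Z=\Gamma\cup\{0\}$ and $P=Q^{-1}$, and let $d(y)$ be the distance from $y$ to $Z$. We denote positive constants by $C$.

### 5.1 A Reference Model

We begin with the interaction $c^0$. Let $V(x)=-\mu|x|^2/2$. Since $\|A\|\le1$ and $\delta<1$, we can fix $\mu>0$ so small that

$$V(x)-\delta V(y)-\tfrac12(y-Ax)\cdot Q(y-Ax)\tag{5.1}$$

is negative definite.

In Case I let $\chi(y)=(|y|^2-1)^3/6$. In Case II let

$$\chi(y)=(|y|^2-1)^3/6+(y_1^2+y_2^2-y_3^2)^2+\sum_{i\ge4}y_i^2.$$

In both cases $\nabla\chi=0$ on $Z$. For small $\varepsilon>0$, the function

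$$\Phi^0(y)=\tfrac12y\cdot Qy+\varepsilon\chi(y)$$

is strongly convex on $X$. Let $F^0(x)$ maximize $c^0(x,y)-\Phi^0(y)$ over $y\in X$, and let $\Psi^0(x)$ be the maximum.

This maximizer is interior. If it had $|y|=2$, we would have $Ax=y+\varepsilon P\nabla\chi(y)+tPy$ for some $t\ge0$. Since $y\cdot P\nabla\chi(y)>0$ there, this gives $y\cdot Ax>4$, which is impossible. Hence $y=F^0(x)$ satisfies $x=k^0(y)$, where

$$k^0(y)=B^{-1}\nabla\Phi^0(y)=A^{-1}(y+\varepsilon P\nabla\chi(y)).$$

The Hessian of $\Psi^0$ is $B^T[D^2\Phi^0(F^0(x))]^{-1}B$. As $\varepsilon\to0$, the Hessian of

$$u^0(x,y)=V(x)-\delta V(y)-[\Psi^0(x)+\Phi^0(y)-c^0(x,y)]$$

therefore converges uniformly to that of (5.1). Fix $\varepsilon>0$ for which it is negative definite on $X\times X$.

**Lemma 4** *The function $\Delta^0(y)=|k^0(y)|^2-|y|^2$ vanishes on $Z$, and $\Delta^0\ge3\alpha d^2$ on $X$ for some $\alpha>0$.*

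**Proof.** On $Z$ we have $k^0=A^{-1}$, which gives the first assertion.

In Case II, $A$ is orthogonal and $P=I$, so

$$\Delta^0\ge2\varepsilon\, y\cdot\nabla\chi=2\varepsilon\Big[|y|^2(|y|^2-1)^2+4(y_1^2+y_2^2-y_3^2)^2+2\sum_{i\ge4}y_i^2\Big].$$

In Case I, put $z=y+\varepsilon(|y|^2-1)^2Py$, and let a prime denote the last $n-2$ coordinates. On $X$,

$$|A^{-1}z|^2\ge|z|^2+|z'|^2/C,\qquad |z|^2\ge|y|^2+|y|^2(|y|^2-1)^2/C,$$

and $|y'|^2\le2|z'|^2+C|y|^2(|y|^2-1)^2$. Consequently $\Delta^0$ is at least a positive multiple of $|y'|^2+|y|^2(|y|^2-1)^2$.

In each case the lower bound vanishes only on $Z$. Near $0$ it is comparable to $|y|^2$. Near $\Gamma$ it is comparable to the sum of squares of $n-1$ functions which define $\Gamma$ and have independent gradients there. The inequality follows by compactness. ■

From now on, "small" and "close" refer to derivatives up to any fixed order, on fixed compact sets, uniformly in $s$. All such requirements are met by taking $\tau$ small and then $\xi$ close to $\gamma$. The reference model stays fixed.

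### 5.2 Making the Curve Invariant

For $y$ within distance $1/4$ of $\Gamma$, let $y^*$ be the nearest point of $\Gamma$. Let $\varphi(z)=e^{-1/z}$ for $z>0$, and $\varphi(z)=0$ otherwise. Using $\varphi$, choose a definable $C^\infty$ function $\zeta$ which equals $1$ near $\Gamma$ and is supported within distance $1/8$ of it. Define

$$T_s(y)=y+\zeta(y)[\xi^s_j(t)-\gamma_j(t)],\qquad\text{where } y^*=\gamma_j(t).$$

This is a diffeomorphism close to the identity. It equals the identity off the support of $\zeta$, maps $X$ onto $X$, and carries $\gamma$ to $\xi^s$.

Put $c^s(x,y)=c(T_sx,T_sy)$; here the superscript $s$ is always a variable, and the superscript $0$ remains reserved for the reference model. The equations $I_j=0$ say that $c^s_2(f_s^{-1}y,y)\cdot dy$ has integral zero over each circle of $\Gamma$.

Take a large ball containing $X$ and $k^0(X)$ in its interior. On this ball, $x\mapsto c_2^s(x,y)$ is close to $B$, and hence injective. Write its inverse as $x=K(y,p)$, and set

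$$H(y,p)=|K(y,p)|^2-|y|^2.$$

For a function $\Phi$ close to $\Phi^0$, define

$$k_\Phi(y)=K(y,\nabla\Phi(y)),\qquad\Delta_\Phi(y)=H(y,\nabla\Phi(y)).$$

**Lemma 5** *There are functions $\Phi_s$, close to $\Phi^0$, equal to $\Phi^0$ near the origin, and jointly smooth and definable in $(s,y)$, such that $k_{\Phi_s}=f_s^{-1}$ on $\Gamma$ and $\Delta_{\Phi_s}\ge2\alpha d^2$ on $X$.*

**Proof.** We correct first the gradient of $\Phi^0$ along $\Gamma$, and then its Hessian.

For $y\in\Gamma$, let $q(y)=c^s_2(f_s^{-1}y,y)-\nabla\Phi^0(y)$. This is small, because $\nabla\Phi^0(y)=BA^{-1}y$ on $\Gamma$. The form $q\cdot dy$ has integral zero over each circle. Let $\beta$ be its primitive on $\Gamma$ which vanishes at each $\gamma_j(0)$. Put

$$\tilde\Phi(y)=\Phi^0(y)+\zeta(y)[\beta(y^*)+q(y^*)\cdot(y-y^*)].$$

On $\Gamma$, the gradients of the two terms in brackets are the tangential and normal parts of $q$. So $k_{\tilde\Phi}=f_s^{-1}$ and $\Delta_{\tilde\Phi}=0$ on $\Gamma$.

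For $y\in\Gamma$, the vector $r=\nabla\Delta_{\tilde\Phi}(y)$ is therefore normal to $\Gamma$. It is small, since $\nabla\Delta^0=0$ on $\Gamma$. The vector $v=H_p(y,\nabla\tilde\Phi(y))$ is close to $2B^{-T}A^{-1}y=2Py$, so $y\cdot v$ is positive and bounded away from zero. Define the small symmetric matrix

$$S(y)=-\frac{ry^T+yr^T}{y\cdot v}+\frac{r\cdot v}{(y\cdot v)^2}\,yy^T.$$

Then $Sv=-r$. Also, $S$ annihilates the tangent to $\Gamma$, since both $r$ and $y$ are normal to $\Gamma$. Put

$$\Phi_s(y)=\tilde\Phi(y)+\tfrac12\zeta(y)\,(y-y^*)\cdot S(y^*)(y-y^*).$$

On $\Gamma$ this leaves the gradient unchanged and adds $S$ to the Hessian. As $\nabla\Delta_\Phi=H_y+D^2\Phi\,H_p$, we get $\nabla\Delta_{\Phi_s}=r+Sv=0$ on $\Gamma$.

At the origin, $c_2^s(0,0)=0=\nabla\Phi_s(0)$, so $k_{\Phi_s}(0)=0$. Thus $\Delta_{\Phi_s}-\Delta^0$ vanishes, with its gradient, on all of $Z$. Its second derivatives are small, so Taylor's formula bounds it in absolute value by $\alpha d^2$. Lemma 4 now gives the inequality.

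Finally, $\omega_j(\xi^s)$ and $\beta(\gamma_j(t))$ are analytic in $(s,t)$ on $[0,1]\times[0,2\pi]$, and so are definable. Everything else is obtained from these functions, the loops, $\zeta$ and a compact restriction of $c$, by algebraic operations, composition, differentiation and inversion. ■

### 5.3 Two Local Perturbations

Let $z_0=\gamma_0(0)$ and $z_1=\gamma_0(1)$, and put $w_i(y)=\varphi(\kappa-|y-z_i|^2)$ for $i=0,1$. For

$$\lambda=(s,\kappa,\sigma)\in\Lambda=[0,1]\times[0,\kappa_0]\times[0,\nu],$$

define

$$\Phi_\lambda(y)=\Phi_s(y)+\nu\,w_0(y)^2(|y|^2-1)+\sigma\,w_1(y)|y-z_1|^2.$$

The first added term opens the gap. The second will make cycles persist under perturbation. We write $k_\lambda,\Delta_\lambda$ for the functions associated with $\Phi_\lambda$.

Choose $\kappa_0\in(0,1/16)$, and then $\nu>0$, small. The derivatives of $w_i$ are bounded uniformly in $\kappa$, so $\Phi_\lambda$ is close to $\Phi^0$. When $\sigma=0$,

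$$\Delta_\lambda-\Delta_{\Phi_s}=2\nu\,[w_0^2\,\bar v\cdot y+w_0(|y|^2-1)\,\bar v\cdot\nabla w_0],$$

where $\bar v$ is the average of $H_p(y,\cdot)$ over the segment from $\nabla\Phi_s(y)$ to $\nabla\Phi_\lambda(y)$.

On the support of $w_0$, the vector $\bar v$ is near $2Pz_0$. Hence $\bar v\cdot y\ge\alpha'$ there, for a constant $\alpha'>0$ independent of small $\nu$. Also $\big||y|^2-1\big|\le Cd$ there. The difference is therefore at least

$$\nu(2\alpha'w_0^2-Cw_0d)\ge\nu\big(\alpha'w_0^2-C^2d^2/(4\alpha')\big).$$

For small $\nu$ we obtain

$$\Delta_\lambda\ge\alpha d^2+\nu\alpha'w_0^2\quad\text{on }X,\qquad\text{when }\sigma=0.\tag{5.2}$$

The function $c^s(x,y)-\Phi_\lambda(y)$ is strongly concave in $y\in X$. Let $F_\lambda(x)$ be its maximizer and $\Psi_\lambda(x)$ its maximum. By the implicit function theorem, $F_\lambda$ is interior, smooth and close to $F^0$. For $x,y\in X$,

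$$y=F_\lambda(x)\iff x=k_\lambda(y),\qquad\text{and so}\qquad |x|^2-|F_\lambda(x)|^2=\Delta_\lambda(F_\lambda(x)).\tag{5.3}$$

We can now define the utility functions:

$$G_\lambda(x,y)=\Psi_\lambda(T_s^{-1}x)+\Phi_\lambda(T_s^{-1}y)-c(x,y),$$

$$u_\lambda(x,y)=V(x)-\delta V(y)-G_\lambda(x,y).\tag{5.4}$$

Since $u_\lambda$ is close to $u^0$, the triple $(X,u_\lambda,\delta)$ is a model, and it has interaction $c$.

We have $G_\lambda\ge0$, with equality exactly on the graph of $T_sF_\lambda T_s^{-1}$. So $V$ solves the Bellman equation, and the policy function is

$$h_\lambda=T_sF_\lambda T_s^{-1}.$$

The family is jointly smooth and definable.

### 5.4 Long-Run Behavior

Let $\Gamma_\kappa$ be the open arc $\{y\in\Gamma:|y-z_0|^2<\kappa\}$. It is empty when $\kappa=0$.

**Proposition 5** *The family (5.4) has the following properties.*

*(i) For every $\lambda$, the origin is the only stationary optimal stock, and it is locally stable. The parameters satisfying Condition TP form an open subset of $\Lambda$.*

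*(ii) Let $\sigma=0$. Condition TP fails if and only if some forward orbit of $f_s$ avoids $\Gamma_\kappa$. If $\rho(s)$ is irrational, there is no optimal cycle.*

*(iii) Let $\rho(s)$ be rational. For all small $\kappa>0$, the point $(s,\kappa,0)$ is a limit of interior points of the set where Condition TP fails.*

**Proof.** It suffices to study the conjugate maps $F_\lambda$.

(i) By Lemma 4, every fixed point of $F^0$ lies in $Z$, and $\|DF^0(0)\|\le(1+3\alpha)^{-1/2}<1$. On $\Gamma$, the map $F^0=A$ has no fixed point. Each $F_\lambda$ is close to $F^0$ and fixes $0$. So these maps all contract one ball about $0$, and have no fixed point outside it.

If Condition TP holds at $\lambda$, compactness gives an iterate of $F_\lambda$ which maps $X$ into the interior of that ball. The same iterate does so for nearby parameters.

(ii) Sum (5.3) along a trajectory, and use (5.2). The norm converges, and every limit point satisfies $d=w_0=0$. So the limit set is either $\{0\}$ or a subset of $\Gamma\setminus\Gamma_\kappa$.

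At points of $\Gamma\setminus\Gamma_\kappa$ we have $\nabla\Phi_\lambda=\nabla\Phi_s$, and thus $k_\lambda=f_s^{-1}$. A limit set of the second kind is invariant under $F_\lambda$, so $F_\lambda=f_s$ on it. It therefore contains a forward orbit of $f_s$ avoiding $\Gamma_\kappa$. Conversely, any such orbit is a trajectory of $F_\lambda$, by (5.3).

A cycle is its own limit set, so it must be a finite orbit of $f_s$. This requires $\rho(s)$ to be rational.

(iii) The $f_s$-orbit $O$ of $z_1$ is finite, say of period $N$. It does not contain $z_0$, because $1/(2\pi)$ is irrational. For small $\kappa>0$, the support of $w_0$ misses $O$, and that of $w_1$ meets $O$ only at $z_1$. Then $\nabla\Phi_\lambda=\nabla\Phi_s$ on $O$, so $O$ is a cycle for every $\sigma$.

The parameter $\sigma$ adds $2\sigma\varphi(\kappa)K_p$ to $Dk_\lambda(z_1)$, and $K_p$ is invertible. At the other points of $O$, the matrix $Dk_\lambda$ is invertible and independent of $\sigma$. It follows that

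$$\det[Dk_\lambda^N(z_1)-I]$$

is a polynomial of degree $n$ in $\sigma$. In particular, it is non-zero for all small $\sigma>0$. For such $\sigma$, the implicit function theorem and (5.3) give a cycle of $F_{\lambda'}$ for every $\lambda'$ near $\lambda$. ■

## 6 The Impossibility of a Finite Characterization

The preceding construction yields our first main result.

**Theorem 1** *Let the interaction $c$ satisfy Condition N, and let $\delta\in(0,1)$. There is a definable family of models $(X,u_\lambda,\delta)$ with interaction $c$, depending smoothly on $\lambda$ in a box $\Lambda\subset\mathbb R^3$, such that:*

*(i) $X$ is an ellipsoid, and every model has an interior policy and a unique, locally stable, stationary optimal stock;*

*(ii) some model has no optimal cycle of any period, and yet violates Condition TP;*

*(iii) every finite test disagrees with Condition TP throughout some non-empty open subset of $\Lambda$.*

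**Proof.** Take the family (5.4), written in the original coordinates. Part (i) has been proved. For (ii), choose $\kappa=\sigma=0$ and $\rho(s)$ irrational in Proposition 5(ii).

For (iii), suppose that some finite test agrees with Condition TP on a dense subset of $\Lambda$. Let $E$ be the definable set of parameters which pass it. Let $E^\circ$ be the interior of the closure of $E$, relative to $\Lambda$. This set is also definable.

The set where Condition TP holds is open, and $E$ is dense in it. It is therefore contained in $E^\circ$.

On the other hand, consider any open ball in $\Lambda$ on which Condition TP fails. The part of $E$ in this ball has empty interior, and so is nowhere dense by Proposition 4. Hence $E^\circ$ misses the ball. Being open, $E^\circ$ contains no limit of interior points of the set where Condition TP fails.

Parts (ii) and (iii) of Proposition 5 now give

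$$\{s:(s,\kappa,0)\in E^\circ\text{ for all }\kappa\in(0,\kappa_0]\}=\{s:\rho(s)\text{ is irrational}\}.$$

The left side is definable, so it is a finite union of points and intervals. On each of these intervals the continuous function $\rho$ takes only irrational values, and is therefore constant. Thus $\rho$ takes only finitely many irrational values. This is impossible, since $\rho$ is continuous and not constant on $[0,1]$. ■

**Remark 1** For every $n\ge2$, Condition N holds for $c(x,y)=y\cdot Bx$ whenever $B$ is not symmetric and $\det B>0$. Hence no finite test characterizes the turnpike property among $n$-good models, at any discount factor.

**Remark 2** Symmetry of the cross partials at a stationary stock underlies the local theory of Magill and Scheinkman (1979) and Dasgupta and McKenzie (1985). It does not suffice for a finite global theory, even if it holds at every point. For $n\ge2$, the interaction $-x\cdot y+(x_1-y_1)^3$ has a diagonal matrix $M(x,y)$ everywhere, yet satisfies Condition N.

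## 7 The Exceptional Interactions

We now show that Theorem 1 is sharp, under the following regularity assumption.

**Condition R:** For all $z,z'\in Y\times Y$, the matrix $M(z)$ is invertible and $\|M(z')-M(z)\|<1/\|M(z)^{-1}\|$.

This holds for any $Y$ when $M$ is constant and invertible. It holds for any interaction when $Y$ is a small neighborhood of a point $\bar x$ with $M(\bar x,\bar x)$ invertible.

Call $c$ *exceptional* if it satisfies at least one of:

(E.1) $n=1$.

(E.2) $n=2$ and $\det M<0$ on $Y\times Y$.

(E.3) $M(x,x)$ is symmetric positive definite for all $x\in Y$.

(E.4) $c$ is reciprocal.

### 7.1 Convergence in the Exceptional Cases

The arguments of this subsection adapt known devices. Case (E.1) is Mitra's. Case (E.3) is an instance of the acyclicity method of Boldrin and Montrucchio (1988, 1995). The Lyapunov function for (E.4) is of the kind used for symmetric threshold networks, following Goles and Olivos (1980). For (E.2) we pass to an inverse limit, as in Barge and Martin (1990), and apply Bonino's theorem.

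**Proposition 6** *Let $c$ be exceptional and satisfy Condition R. If a model with interaction $c$ has no period-two optimal cycle, every limit point of an optimal path is a stationary optimal stock.*

**Proof.** Under (E.1), apply Proposition 1.

*Case (E.4).* The function $u(x,y)-u(y,x)$ has zero cross partials and vanishes on the diagonal. So it equals $a(x)-a(y)$ for some function $a$. Then

$$J(x,y)=u(x,y)-a(x)+\delta V(x)+\delta V(y)$$

is symmetric, and $h(x)$ is the unique maximizer of $J(x,\cdot)$. With $L(x)=J(x,h(x))$, we have

$$L(h(x))\ge J(h(x),x)=L(x),$$

with equality only if $h^2(x)=x$. So every limit point is fixed by $h^2$, and hence by $h$.

*Case (E.3).* Condition R gives $v\cdot M(x,y)v\ge0$ for all $x,y,v$. The vector field $u_2(x,x)$ has a symmetric Jacobian, so it is the gradient of a function $b$ on $X$. With $v=y-x$,

$$u(x,y)-u(x,x)-b(y)+b(x)=\int_0^1[u_2(x,x+tv)-u_2(x+tv,x+tv)]\cdot v\,dt\le0.$$

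If $y=h(x)\ne x$, then also $u(x,y)+\delta V(y)>u(x,x)+\delta V(x)$. Together these show that $b+\delta V$ increases strictly at every step from a point which is not fixed.

*Case (E.2).* Corner solutions may prevent $h$ from being injective. We first write it as an embedding followed by the nearest-point projection $\Pi$ onto $X$.

Condition R implies that $x\mapsto u_2(x,y)$ is injective, because every average of values of $M$ is invertible. By the envelope theorem, $V$ has the continuous gradient $u_1(x,h(x))$, understood one-sidedly at the boundary.

Fix an interior point $y^\circ$ and a large $N$. For $t\in[0,1]$, put

$$W_t(y)=t\delta V(y)-(1-t)N|y-y^\circ|^2.$$

Let $h_t(x)$ maximize $u(x,\cdot)+W_t$ on $X$, and define

$$e_t(x)=h_t(x)+u_2(x,h_t(x))+\nabla W_t(h_t(x)).$$

The last two terms add up to a vector in the normal cone of $X$ at $h_t(x)$. So $\Pi\circ e_t=h_t$. Thus $e_t(x)$ determines $h_t(x)$, then $u_2(x,h_t(x))$, and then $x$. The maps $e_t$ therefore form a continuous family of embeddings.

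For large $N$, the map $h_0$ is interior. Then $e_0=h_0$, and its Jacobian $(2NI-u_{22})^{-1}M$ has negative determinant. Hence $e_1$ reverses orientation, and $h=\Pi\circ e_1$.

Let $X_j$ be the set of points within distance $jR$ of $X$, where $R$ is so large that $e_1(X)$ lies in the interior of $X_1$. By the Schoenflies theorem, $e_1$ extends to a homeomorphism of $X_1$. Continuing along normal rays gives a homeomorphism $\bar e$ of the plane which preserves every $X_j$ with $j\ge1$.

Let $\bar\Pi$ move each point $y$ toward $\Pi(y)$ by the distance $\min\{R,|y-\Pi(y)|\}$. This map is the uniform limit, as $\eta\downarrow0$, of the orientation-preserving homeomorphisms $\eta\,\mathrm{id}+(1-\eta)\bar\Pi$.

Put $\bar h=\bar\Pi\circ\bar e$ and $\bar h(\infty)=\infty$. Then $\bar h$ is a uniform limit of orientation-reversing homeomorphisms of $S^2$. It agrees with $h$ on $X$, and maps $X_j$ into $X_{j-1}$ for $j\geq 1$. So it has no period-two cycle.

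By Proposition 3, the inverse limit of $\bar h$ is a sphere. On it, the map

$$\hat h(z_0,z_1,\dots)=(\bar h(z_0),z_0,z_1,\dots)$$

is a homeomorphism without period-two cycles. Since $\bar h$ has degree $-1$, the projection to $z_0$ induces an isomorphism on second Čech cohomology. This projection intertwines $\hat h$ and $\bar h$, so $\hat h$ reverses orientation. By Proposition 2, all limit points of trajectories of $\hat h$ are fixed.

Finally, $\bar h$ is onto, so each optimal path lifts to a trajectory of $\hat h$. By compactness, each limit point of the path is the projection of a limit point of the lift. It is therefore fixed by $h$. ■

### 7.2 The Classification

**Theorem 2** *For an interaction $c$ satisfying Condition R, the following are equivalent.*

*(a) $c$ is exceptional.*

*(b) Conditions TP and U are equivalent for every model with interaction $c$.*

*(c) For some $\delta$, some finite test is equivalent to Condition TP for all models with interaction $c$ and discount factor $\delta$.*

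*(d) For some $\delta$, Condition TP holds in every model with interaction $c$ and discount factor $\delta$ which has a unique stationary optimal stock and no optimal cycle.*

**Proof.** Lemma 1 and Proposition 6 show that (a) implies (b). Since Condition U is a finite test, (b) implies (c). By Lemma 1, (b) also implies (d).

Suppose (a) fails. Then $n\ge2$, $c$ is not reciprocal, and $M(\bar x,\bar x)$ fails to be symmetric positive definite at some $\bar x$. By Condition R, $\det M$ has a constant sign, which must be positive if $n=2$. So Condition N holds, and Theorem 1 shows that (c) and (d) both fail. ■

**Corollary 1** *Let $B$ be invertible. The turnpike property of models with utility functions $y\cdot Bx+a(x)+b(y)$ is characterized by a finite test if and only if $B$ is symmetric, or $n=2$ and $\det B<0$.*

## 8 Bifurcations in the Discount Factor

So far the discount factor has been fixed and the utility function has varied. We now fix the economy $(X,u)$ and vary $\delta$.

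If $n=1$, Conditions TP and U are equivalent, by Lemma 1 and Proposition 1. So, when $u$ is definable, the discount factors with the turnpike property form a finite union of points and intervals. To show that this fails with three goods, we use one extra good to convert a parameter of the utility function into the discount factor.

### 8.1 Embedding a Family in One Economy

Let $J\subset(0,1)$ be a compact interval with non-empty interior. Take the family (5.4) for the discount factor $\bar\delta=\max J$. Let $\delta\mapsto\lambda(\delta)$ be a smooth map from $(0,1)$ to $\Lambda$.

**Lemma 6** *There are a compact interval $I\subset(0,\infty)$, a number $\eta>0$, and a utility function $\hat u$ satisfying (A.2) on the state space $I\times X$, with the following property. For every $\delta\in J$, the optimal policy sends $(x_0,x)$ to the point $(y_0,y)$ given by*

$$y=h_{\lambda(\delta)}(x),\qquad y_0^{2/3}+\eta V(y)=\delta.\tag{8.1}$$

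*If $\lambda(\cdot)$ is definable, so is $\hat u$.*

**Proof.** Since $V$ is concave, $V(x)-aV(y)-G_\lambda(x,y)$ has a negative definite Hessian for all $a\le\bar\delta$ and $\lambda\in\Lambda$. By compactness, this remains true for $a$ in a compact interval $J'\subset(0,1)$ containing $J$ in its interior.

Put $I=\{x_0>0:x_0^{2/3}\in J'\}$. Write $\hat x=(x_0,x)$, and define

$$\ell(\hat x)=x_0^{2/3}+\eta V(x),\qquad \hat u(\hat x,\hat y)=\ell(\hat x)-\tfrac12\ell(\hat y)^2-\eta\,G_{\lambda(\ell(\hat y))}(x,y).$$

With $a=y_0^{2/3}$, we have, in the $C^2$ norm,

$$\hat u=x_0^{2/3}-\tfrac12y_0^{4/3}+\eta\,[V(x)-aV(y)-G_{\lambda(a)}(x,y)]+O(\eta^2).$$

For small $\eta$, the Hessian block in $(x_0,y_0)$ is uniformly negative definite. The block in $(x,y)$ is $\eta$ times a uniformly negative definite matrix, up to $O(\eta^2)$. The mixed block is $O(\eta)$. Taking the Schur complement shows that the whole Hessian is negative definite for small $\eta$.

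Along any path, the discounted sum of utilities equals

$$\ell(\hat x(0))+\sum_{t\ge0}\delta^t\big[\delta\ell_{t+1}-\tfrac12\ell_{t+1}^2-\eta\,G_{\lambda(\ell_{t+1})}(x(t),x(t+1))\big],$$

where $\ell_t=\ell(\hat x(t))$. Each bracket is at most $\delta^2/2$, with equality exactly when the transition satisfies (8.1). For small $\eta$ that transition is always feasible, because $J$ lies in the interior of $J'$. ■

After one period, optimal paths of this economy lie on the surface $\ell=\delta$. There the policy is smoothly conjugate to $h_{\lambda(\delta)}$. The two systems therefore agree as to stationary stocks, cycles, local stability and Condition TP.

### 8.2 Infinitely Many Bifurcation Points

**Theorem 3** *Let $J\subset(0,1)$ be a compact interval with non-empty interior. There are economies with three capital goods, satisfying (A.1) and (A.2), and having a unique, locally stable, stationary optimal stock for every $\delta\in J$, of each of the following kinds.*

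*(i) The utility function is definable, and the set of $\delta\in J$ satisfying Condition TP has infinitely many connected components.*

*(ii) Condition TP fails, for $\delta\in J$, exactly on an arbitrarily prescribed closed subset of $J$, and there is no optimal cycle at any $\delta\in J$. (Here the utility function need not be definable.)*

**Proof.** Take $n=2$ and $c(x,y)=y\cdot R_{\pi/2}x$, and apply Lemma 6 with $\sigma=0$. The assertion about the stationary stock follows from Proposition 5(i).

(i) Since $\rho$ is smooth and not constant, there is $s_0\in(0,1)$ such that $\rho'(s_0)\ne0$ and $\rho(s_0)$ is rational, with denominator $q$, say. Take $\delta_0$ in the interior of $J$, and set

$$s(\delta)=s_0+\vartheta(\delta-\delta_0),\qquad\kappa(\delta)=\vartheta(\delta-\delta_0)^4.$$

Here $\vartheta>0$ is small enough to keep the parameters in $\Lambda$.

For large integers $i$, there are numbers $\delta_i$, converging strictly monotonically to $\delta_0$, such that

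$$\rho(s(\delta_i))=\rho(s_0)+1/i,\qquad|\delta_i-\delta_0|=O(1/i).$$

At $\delta_i$, the orbits of $f_s$ are regular polygons with at most $qi$ vertices. The arc $\Gamma_\kappa$ has length $O(\sqrt\kappa)=O(1/i^2)$. For large $i$, one of these polygons avoids the arc, so Condition TP fails at $\delta_i$.

Between $\delta_i$ and $\delta_{i+1}$ there are discount factors with $\rho(s(\delta))$ irrational and $\kappa(\delta)>0$. At these, Condition TP holds, by Proposition 5(ii).

(ii) Hold $s$ fixed at a value with $\rho(s)$ irrational. Let $\kappa(\delta)$ be a smooth function with values in $[0,\kappa_0]$ whose zero set is the prescribed closed set. Apply Proposition 5(ii). ■
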